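# Mallows Likelihoods of Incomplete Rankings via Lehmer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We settle, for every fixed dispersion, the complexity of computing the probability that a Mallows permutation of $n$ items puts a given subset of the items in a given order. Exact evaluation is #P-hard for every fixed rational dispersion $\phi\in(0,1)$. Nevertheless, the probability can be approximated deterministically within a factor $1-\varepsilon$ using $n^2\exp(O(\sqrt{\log(n/\varepsilon)}))$ arithmetic operations. The conditional distribution can be sampled exactly using $n^{2+o(1)}$ operations in expectation. Both algorithms work for every observed ranking, however unlikely. They rest on the Lehmer code of the unranked items, whose coordinates remain dominated by independent truncated geometric variables after conditioning. The algorithms also handle ties and any bounded number of overlapping incomplete rankings.

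## 1 Introduction

Ranking data are often incomplete. A viewer orders only the films she has seen, and a referee only the submissions he has read. The other items are not ranked last: their positions are unknown. Fitting a probabilistic model to such data calls for two operations. One is to evaluate the likelihood of an observation, which is a sum over all its completions. The other is to sample a completion from the posterior.

For the Mallows model with the Kendall $\tau$ distance [2], efficient exact methods are known for special observations. These include top-$k$ lists and ordered partitions of all the items [3, 4], and the best item of a subset [5]. For general partial orders the likelihood is #P-hard [6], since the uniform case amounts to counting linear extensions [7]. This says nothing about an incomplete ranking of $k$ items, whose uniform probability is $1/k!$.

For incomplete rankings, existing methods give up either speed or guarantees. The AMP sampler of Lu and Boutilier [6] is fast but does not follow the posterior in general. The dynamic program of Kenig et al. [8] is exact but exponential in the worst case. Ping, Stoyanovich and Kimelfeld [9] reduce database queries to these probabilities and estimate them by importance sampling. The same sum appears in the Mallows kernel on incomplete rankings [10], for which Monte Carlo estimates are used [11]. In an infinite version of the model, Bufetov and Chen [12] found product formulas for non-neighbouring items that appear in reversed order, and expect other orders to be much more complicated. To our knowledge, neither a hardness result nor a polynomial-time algorithm with a relative error guarantee was known for any fixed $\phi\in(0,1)$.

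In this paper we supply both. We start from the idea of Li, Mazumdar and Milenkovic [1]: convert a permutation into its Lehmer code, in which each coordinate can be changed without regard to the others. They use this to aggregate rankings one coordinate at a time. We apply it to the items missing from an observation. Lowering one coordinate of their code always preserves the observation, and it raises the posterior probability by a factor of at least $1/\phi$. The missing items are therefore nearly sorted among themselves, even when they lie far from their centroid positions. This yields an approximation scheme and an exact sampler. A separate algebraic argument shows that exact evaluation is #P-hard.

Section 2 fixes notation, and Section 3 presents the algorithms. Section 4 states the guarantees and the hardness results. All proofs are in the Appendix. We report no experiments.

## 2 Mathematical Preliminaries

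For $\sigma\in\mathbb S_n$, let $\sigma(x)$ be the position of item $x\in[n]$. Item $x$ is *above* $y$ if $\sigma(x)<\sigma(y)$. A *prefix* of $\sigma$ is the set of its top $i$ items, for some $0\le i\le n$. For $B=\{\beta_1<\dots<\beta_N\}$, the projection $\sigma_B\in\mathbb S_N$ is the order induced on $B$, with $\beta_i$ renamed $i$.

We label the items so that the centroid is the identity. The Kendall $\tau$ distance from $\sigma$ to the centroid is then its number of inversions, $\operatorname{inv}(\sigma)$. The *Lehmer code*
$$\mathbf c_\sigma(x)=|\{y<x:\sigma(y)>\sigma(x)\}|$$
is a bijection from $\mathbb S_n$ to $\mathcal C_n=\prod_{x=1}^n\{0,\dots,x-1\}$, and $\operatorname{inv}(\sigma)=\sum_x\mathbf c_\sigma(x)$. The Mallows model $\mathrm{MM}_n(\phi)$ gives $\sigma$ the probability
$$\phi^{\operatorname{inv}(\sigma)}\Big/\prod_{x=1}^n(1+\phi+\dots+\phi^{x-1}).\tag{1}$$
Under this model the Lehmer coordinates are independent. Throughout, $0<\phi<1$ and $L=1/(1-\phi)$, so that $\phi\le e^{-1/L}$.

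An *observation* is a strict partial order $\prec$ on $[n]$, given as an $n\times n$ table. A *completion* is a permutation that puts $x$ above $y$ whenever $x\prec y$. Let
$$Z=\sum_{\text{completions }\sigma}\phi^{\operatorname{inv}(\sigma)}.$$
The *likelihood* is $Z$ divided by the product in (1). The *posterior* gives a completion $\sigma$ the probability $\phi^{\operatorname{inv}(\sigma)}/Z$. An *incomplete ranking* orders a subset of the items linearly and imposes nothing on the other, *missing*, items.

A *bucket* is a set of items with the same predecessors and the same successors under $\prec$. Permuting the items of a bucket maps completions to completions. An observation has *width* $w$ if it comes with a partition of $[n]$ into buckets, arranged in $w$ lists, such that each bucket precedes the next one in its list under $\prec$. We assume $2\le w\le n$.

An incomplete ranking has width $2$: the ranked items form one list, and the missing items form a single bucket. The same holds if some ranked items are tied, meaning that their relative order is unobserved. The order generated by $w-1$ consistent incomplete rankings without ties has width $w$.

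For a subset $S=\{\beta_{i_1},\dots,\beta_{i_p}\}$ of a bucket $B$, with $i_1<\dots<i_p$, define its *excess* by
$$\operatorname{ex}_B(S)=|\{(x,y):x\in S,\ y\in B\setminus S,\ y<x\}|=\sum_{t=1}^p(i_t-t).$$
The summands are nonnegative and nondecreasing, so they form an integer partition. Together with $p$, this partition determines $S$. The number of partitions of $d$ is at most $e^{\pi\sqrt{2d/3}}$ [13, Theorem 14.5]. Hence
$$|\{S\subseteq B:|S|=p,\ \operatorname{ex}_B(S)=d\}|\le e^{3\sqrt d}.\tag{2}$$

A completion is *$D$-regular* if $\operatorname{ex}_B(T\cap B)\le D$ for every prefix $T$ and every bucket $B$ of the partition. Let $Z_D$ be the sum of $\phi^{\operatorname{inv}(\sigma)}$ over the $D$-regular completions.

For example, take $n=5$ and the observation $5\prec1$, so that $B=\{2,3,4\}$ is missing. The completion that reads $4,5,2,1,3$ from the top has Lehmer code $(0,1,0,3,3)$. Its prefixes meet $B$ in $\emptyset$, $\{4\}$, $\{2,4\}$ and $B$, with excesses $0,2,1,0$. It is therefore $2$-regular.

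## 3 Inference Algorithms

A *state* is a set $T\subseteq[n]$ that contains the predecessors of its members and satisfies $\operatorname{ex}_B(T\cap B)\le D$ for all buckets $B$ of the partition. If $x\notin T$ and both $T$ and $T\cup\{x\}$ are states, we join them by an arc of weight
$$\phi^{|\{y\notin T\,:\,y<x\}|}.$$
The exponent is the Lehmer coordinate of $x$ in any permutation in which $T$ is the set of items above $x$. Thus the paths from $\emptyset$ to $[n]$ are exactly the $D$-regular completions, and the product of the weights along the path of $\sigma$ is $\phi^{\operatorname{inv}(\sigma)}$. We use the threshold
$$D(\varepsilon)=\lceil 36L^2+2L\ln(2nL/\varepsilon)\rceil .$$

> **Algorithm 1: Likelihood approximation**
>
> **Input:** an observation of width $w$, and $\varepsilon\in(0,1)$.
> 1. Build the states and arcs for $D=D(\varepsilon)$, and set $F(\emptyset)=1$.
> 2. For nonempty states $T'$ in order of size, set $F(T')=\sum_{T\to T'}F(T)\cdot\text{weight}(T\to T')$.
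>
> **Output:** $F([n])=Z_D$.

For exact sampling, let $\Omega_j$ be the set of $D(2^{-j})$-regular completions, and let $W_j=Z_{D(2^{-j})}$, for $j\ge1$. Put $\Omega_0=\emptyset$ and $W_0=0$.

> **Algorithm 2: Exact posterior sampling**
>
> **Input:** an observation of width $w$.
> 1. Draw $j\ge1$ with probability $2^{-j}$, and compute $W_1$, $W_{j-1}$ and $W_j$.
> 2. Continue with probability $(W_j-W_{j-1})/(2^{2-j}W_1)$. Otherwise return to Step 1.
> 3. Draw $\sigma\in\Omega_j\setminus\Omega_{j-1}$ with probability proportional to $\phi^{\operatorname{inv}(\sigma)}$.
>
> **Output:** $\sigma$.

For Step 3, attach to each state a bit that records whether the path has exceeded the threshold of $\Omega_{j-1}$. When $j=1$, the bit is set from the start. Run the same recursion. Then trace a path backwards from $[n]$ with the bit set, choosing each arc in proportion to its term in the sum.

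**Discussion.** Several ingredients have precedents. Braverman and Mossel [14] used dynamic programming over sets close to a prefix for noisy sorting. Fomin and Pilipczuk [15] counted such sets by integer partitions. Johnson, Leader and Long [16] used Lehmer codes to derive correlation inequalities for permutations. The rejection step and polynomial interpolation in counting reductions [17] are standard. The closest predecessors of our main lemma are Lemmas 4.3 and 4.5 of [1], which control the rank of one item in a projection of an unconditioned Mallows permutation. We need to control the whole projection, conditioned on an event whose probability may be $e^{-\Theta(n^2)}$.

## 4 Analysis of the Conditioned Mallows Model

Our first result concerns the likelihood. The constants hidden in Theorems 4.1 and 4.5 are absolute.

**Theorem 4.1.** *For every observation of width $w$, the output of Algorithm 1 lies in $[(1-\varepsilon)Z,\,Z]$. The algorithm uses*
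$$n^w\exp\Big(O\big(wL+w\sqrt{L\log(n/\varepsilon)}\big)\Big)$$
*arithmetic operations. For fixed $w$ and fixed rational $\phi$, it is a deterministic fully polynomial-time approximation scheme.*

The proof rests on the following lemma. Conditioning destroys the independence of the Lehmer coordinates of a bucket, but it can only make them stochastically smaller.

**Lemma 4.2.** *Let $\sigma$ follow the posterior of any observation, and let $B$ be a bucket of size $N$. Let $f:\mathbb S_N\to\mathbb R$ be nondecreasing in each Lehmer coordinate. Then*
$$\mathbb E f(\sigma_B)\le\mathbb E f(\rho),\qquad \rho\sim\mathrm{MM}_N(\phi).$$

*Remark 4.1.* The positions of the missing items do not concentrate in this way. Let $n=2h+1$, and observe the ranking $h+2,\dots,2h+1,1,\dots,h$. As the missing item $h+1$ moves from top to bottom, its number of inversions rises from $h$ to $2h$ and falls back to $h$. Its posterior position is concentrated at the two ends. Restricting items to windows around their centroid positions would therefore fail.

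The excess of a prefix is monotone in the Lehmer code, which gives a bound on the truncation error.

**Lemma 4.3.** *For every integer $D\ge36L^2$, we have $Z_D\ge(1-2nLe^{-D/(2L)})\,Z$.*

**Lemma 4.4.** *For $D\ge\ln n$, the states, arcs and weights can be constructed, and $Z_D$ computed, with $n^we^{O(w\sqrt D)}$ arithmetic operations.*

The error decays exponentially in $D$, while the cost grows exponentially only in $\sqrt D$. This allows exact sampling. We count a coin toss with a computed bias as one operation.

**Theorem 4.5.** *For every observation of width $w$, the output of Algorithm 2 has exactly the posterior distribution. The expected number of operations is*
$$n^w\exp\big(O(w^2L+w\sqrt{L\log n})\big).$$
*For an incomplete ranking and fixed $\phi$, this is $n^{2+o(1)}$.*

We now show that the approximation in Theorem 4.1 cannot be avoided.

**Theorem 4.6.** *For every fixed rational $\phi\in(0,1)$, computing the likelihood of an incomplete ranking without ties is #P-hard under polynomial-time Turing reductions.*

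The Mallows kernel [10] between the centroid and an incomplete ranking of $k$ items equals $Zk!/n!$, so it is #P-hard as well.

The idea is to reduce the likelihood modulo an integer for which $\phi$ is a root of unity. Write $\phi=a/b$ in lowest terms. For a prime $r>b$, put
$$Q=\sum_{i=0}^{r-1}a^ib^{r-1-i},\qquad R=\mathbb Z/Q\mathbb Z.$$
Since $Q\equiv a^{r-1}\pmod b$, the number $b$ is a unit of $R$, and we may regard $\phi$ as an element of $R$. In this ring, the contributions of unwanted insertion positions can be made to cancel. What remains is the inversion-weighted permanent of an $N\times N$ matrix,
$$\operatorname{per}_\phi(M)=\sum_{(j_1,\dots,j_N)\in\mathbb S_N}\phi^{\operatorname{inv}(j_1,\dots,j_N)}\prod_{\ell=1}^NM_{j_\ell,\ell}.$$
Call a matrix over $R$ *admissible* if each entry is zero or a specified power of $\phi$.

**Lemma 4.7.** *Let $r>\max(N,b)$ be prime, and let $M$ be an admissible $N\times N$ matrix. Then $\operatorname{per}_\phi(M)\in R$ can be computed in time polynomial in $r$ from the likelihoods of $N+1$ incomplete rankings on $O(N^2r^2)$ items.*

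Weighted permanents of this kind have been studied in algebraic complexity [18]. We prove directly the form of hardness that we need.

**Lemma 4.8.** *Let $G=(U,V,E)$ be a bipartite graph, let $N=2(|U|+|V|+|E|)$, and let $r>\max(N,b)$ be prime. The number of independent sets of $G$ can be computed in time polynomial in $r$ from the values $\operatorname{per}_\phi(M)\in R$ of $r^2$ admissible $N\times N$ matrices.*

Finally, the restriction on the width cannot simply be dropped.

**Proposition 4.9.** *Fix a rational $\phi\in(0,1)$. For arbitrary partial orders on $n$ items, approximating $Z$ within a factor $2^n$ is NP-hard.*

*Remark 4.2.* For fixed width, both algorithms remain polynomial when $\phi$ varies with $n$, provided that $1/(1-\phi)=O(\log n)$. We do not know an approximation scheme that is also polynomial in $1/(1-\phi)$.

## Appendix A. Proof of Lemma 4.2

Condition on the positions of all items outside $B$. Since $B$ is a bucket, each of the $N!$ ways of filling the remaining positions is a completion. For $\mathbf c\in\mathcal C_N$, let $\sigma^{\mathbf c}$ be the one whose projection $\rho$ on $B$ has Lehmer code $\mathbf c$.

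Suppose $\mathbf c(i)\ge1$, and let $\mathbf c'$ be obtained by lowering this coordinate by one. Among the items $j<i$ that lie below $i$ in $\rho$, take the highest. We claim that exchanging $i$ and $j$ produces the code $\mathbf c'$.

These two items are adjacent in the order induced on $[i]$. The exchange therefore preserves the order on $[i-1]$, and with it the first $i-1$ coordinates. It lowers coordinate $i$ by one. For $l>i$, it preserves both the position of $l$ and the set of positions occupied by $[l-1]$, so it preserves coordinate $l$. This proves the claim.

Thus $\sigma^{\mathbf c'}$ arises from $\sigma^{\mathbf c}$ by exchanging the inverted pair $\beta_i,\beta_j$. This lowers the number of inversions by $1+2t$, where $t$ counts the items that lie between the two in both position and label. It follows that
$$g(\mathbf c)=\phi^{\operatorname{inv}(\sigma^{\mathbf c})-\sum_i\mathbf c(i)}$$
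is nonincreasing in every coordinate.

The conditional law of $\mathbf c$ is proportional to $\mu(\mathbf c)g(\mathbf c)$, where $\mu(\mathbf c)\propto\prod_i\phi^{\mathbf c(i)}$ is the law of the code under $\mathrm{MM}_N(\phi)$. Harris's inequality [19] states that two coordinatewise nondecreasing functions have nonnegative covariance under a product measure on a product of finite chains. Applying it to $f$ and $-g$ gives
$$\frac{\mathbb E_\mu[fg]}{\mathbb E_\mu[g]}\le\mathbb E_\mu[f].$$
The left side is the conditional expectation of $f(\sigma_B)$. Averaging over the positions of the items outside $B$ completes the proof. ∎

## Appendix B. Proof of Lemma 4.3

Fix a bucket $B$ of size $N$ and an integer $p\in[N]$. For $\rho\in\mathbb S_N$, let $S(\rho)$ be its prefix of size $p$.

By Appendix A, lowering a Lehmer coordinate exchanges an item $i$ with a smaller item $j$ below it. This either leaves $S(\rho)$ unchanged or replaces $i$ by $j$ in it. In both cases the excess does not increase. Hence the indicator of $\operatorname{ex}(S(\rho))>D$ is nondecreasing in every coordinate, and Lemma 4.2 applies to it.

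A permutation with prefix $S$ has $\operatorname{ex}(S)$ inversions between $S$ and its complement, and the orders inside the two parts are unrestricted. Under $\mathrm{MM}_N(\phi)$ we therefore have
$$\mathbb P[S(\rho)=S]=\phi^{\operatorname{ex}(S)}\,\mathbb P[S(\rho)=[p]]\le e^{-\operatorname{ex}(S)/L}.$$
For $d\ge36L^2$ we have $3\sqrt d\le d/(2L)$. By (2) and Lemma 4.2, the posterior probability that $\operatorname{ex}(S(\sigma_B))>D$ is at most
$$\sum_{d>D}e^{3\sqrt d-d/L}\le\sum_{d>D}e^{-d/(2L)}\le2Le^{-D/(2L)}.$$
Every prefix of $\sigma$ meets $B$ in a prefix of $\sigma_B$, and there are $n$ pairs $(B,p)$. A union bound gives $1-Z_D/Z\le2nLe^{-D/(2L)}$. ∎

## Appendix C. Proof of Lemma 4.4

In each list, a state contains some initial buckets, a proper subset of the next bucket if there is one, and nothing else. It is therefore described by its number of items in each list and one integer partition of size at most $D$ per list. By (2), there are at most
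$$\big((n+1)(D+1)e^{3\sqrt D}\big)^w$$
descriptions, and they can be enumerated directly.

A set $S\subseteq B$ of size $p$ and excess at most $D$ is contained in $\{\beta_i:i\le p+D\}$. It also differs from $\{\beta_1,\dots,\beta_p\}$ in at most $2D$ items. An outgoing arc must add an item from the first incomplete bucket of some list, with index at most $p+1+D$. So each state has at most $w(D+1)$ candidate arcs.

Sort each list by bucket, and by label within buckets. With $O(n^2)$ operations, tabulate:

- for each $x$ and each initial segment of a list, the number of items smaller than $x$ in that segment;
- for each $x$ and each list, the number of predecessors of $x$ in that list;
- the powers $\phi^0,\dots,\phi^n$.

The predecessors of $x$ in a list form a union of initial buckets. They belong to a described set exactly when that set has at least that many items of the list. To test whether a description is a state, it suffices to check this for one item of the last occupied bucket of each list. The exponent of an arc weight is obtained from the first table, with corrections for at most $2wD$ items.

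Each description and arc thus costs $\operatorname{poly}(w,D)$ operations. This includes dictionary access, since $D\ge\ln n$. The total is $n^we^{O(w\sqrt D)}$. ∎

## Appendix D. Proof of Lemma 4.7

We first record some properties of $R$. The prime $r$ is odd, since $r>b\ge2$. By Fermat's theorem, $(b-a)Q=b^r-a^r\equiv b-a\pmod r$. So $Q\equiv1\pmod r$, and $r$ is a unit of $R$.

In $R$ we have $1+\phi+\dots+\phi^{r-1}=0$. Hence there is a ring homomorphism $\mathbb Z[\zeta]\to R$ that sends a primitive $r$-th root of unity $\zeta$ to $\phi$. It gives
$$\phi^r=1,\qquad\prod_{i=0}^{r-1}(1-\phi^iX)=1-X^r,\qquad\prod_{i=1}^{r-1}(1-\phi^i)=r.\tag{3}$$
In particular, $\phi^i-\phi^{i'}$ is a unit whenever $i\not\equiv i'\pmod r$. Lagrange interpolation at the points $\phi^i$, or at the points $1-\phi^i$, is therefore valid over $R$.

An exact likelihood yields the rational number $Z$ through (1). Its denominator divides a power of $b$, so we can compute its image in $R$.

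**Step 1: a generating function.** Let $\pi$ be an incomplete ranking of $k$ items, with missing items $\beta_1<\dots<\beta_N$. Slot $s\in\{0,\dots,k\}$ is the gap that has $s$ ranked items above it. Let $\kappa_j(s)$ be the number of inversions between $\beta_j$ and the ranked items when $\beta_j$ lies in slot $s$. Put $v_s=\kappa(s)-\kappa(0)\in\mathbb Z^N$.

We work with polynomials over $R$ in noncommuting variables $e_1,\dots,e_N$, and set all words of length greater than $N$ to zero. Let $\Lambda$ be the linear functional that sends $e_{j_1}\cdots e_{j_N}$ to $\phi^{\operatorname{inv}(j_1,\dots,j_N)}$ when the indices form a permutation, and sends every other word to zero. Define
$$X(v)=\sum_{j=1}^N\phi^{v(j)}e_j,$$
which depends only on $v$ modulo $r$.

A completion is a choice of one word for each slot, such that every missing item is used exactly once. Expanding $(1-X)^{-1}=1+X+\dots+X^N$ gives
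$$Z=\phi^{\operatorname{inv}(\pi)+\sum_j\kappa_j(0)}\;\Lambda\Big(\prod_{s=0}^k(1-X(v_s))^{-1}\Big).\tag{4}$$
Here $\operatorname{inv}(\pi)$ counts inversions among the ranked items, and the factors are in order of increasing $s$. The prefactor is a known unit.

**Step 2: the available sequences $v_s$.** Say that a ranked item has *type* $g\in\{0,\dots,N\}$ if exactly $g$ missing items have smaller labels. Any sequence of types can be realized: in the centroid, list the items of type $0$, then $\beta_1$, then the items of type $1$, and so on.

Moving $\beta_j$ down past an item of type $g$ creates an inversion if $j\le g$ and removes one otherwise. So $v_0=0$, and if the $s$-th ranked item has type $g$, then
$$v_s-v_{s-1}=\mathbf 1-2\chi_g.$$
Here $\mathbf 1$ is the all-ones vector and $\chi_g$ is the indicator vector of $\{g+1,\dots,N\}$.

**Step 3: cancelling slots.** A *run* of length $m$ starting at $v$ consists of $m$ consecutive slots separated by items of type $N$. Their vectors are $v,v+\mathbf 1,\dots,v+(m-1)\mathbf 1$. The run contributes $\prod_{i=0}^{m-1}(1-\phi^iX(v))^{-1}$ to the product in (4). Since $r>N$, we have $X(v)^r=0$, and (3) gives the following contributions.

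| Length | Starting vector | Contribution |
|---|---|---|
| $r$ | $v$ | $1$ |
| $1$ | $v$ | $(1-X(v))^{-1}$ |
| $r-1$ | $v+\mathbf 1$ | $1-X(v)$ |

We build $\pi$ from runs, with one ranked item between consecutive runs. If a run of length $r$ starts at $v$ and is followed by an item of type $g$, the next run starts at $v-2\chi_g$ modulo $r$. The vectors $2\chi_0,\dots,2\chi_{N-1}$ form a triangular basis of $(\mathbb Z/r\mathbb Z)^N$. We can therefore move from any starting vector to any other, modulo $r$, using at most $N(r-1)$ runs that each contribute $1$.

Consequently, any prescribed product of factors $(1-X(v))^{\pm1}$ can be realized as the product in (4), with $O(Nr^2)$ ranked items per factor.

**Step 4: extracting the permanent.** For column $\ell$ of $M$, let $Y_\ell=\sum_jM_{j\ell}e_j$. Define a vector $u_\ell$ by $M_{j\ell}=\phi^{u_\ell(j)}$ on the nonzero entries, and by $u_\ell(j)=0$ elsewhere. Fix $\theta\in\{0,\dots,N\}$, and obtain $u'_\ell$ from $u_\ell$ by adding $\theta$ in the coordinates where $M_{j\ell}\ne0$.

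With $t=1-\phi^\theta$, we have $X(u_\ell)-X(u'_\ell)=tY_\ell$. Hence
$$(1-X(u_\ell))^{-1}(1-X(u'_\ell))=1+t\,(1-X(u_\ell))^{-1}Y_\ell .$$
By Step 3, one likelihood on $O(N^2r^2)$ items gives the value at $t=1-\phi^\theta$ of
$$H(t)=\Lambda\Big(\prod_{\ell=1}^N\big(1+t\,(1-X(u_\ell))^{-1}Y_\ell\big)\Big).$$
This polynomial has degree at most $N$, and its coefficients do not depend on $\theta$. The $N+1$ choices of $\theta$ determine it by interpolation.

In the coefficient of $t^N$, the factors $Y_\ell$ already supply $N$ letters, so each inverse contributes only its constant term. That coefficient is $\Lambda(Y_1\cdots Y_N)=\operatorname{per}_\phi(M)$. ∎

## Appendix E. Proof of Lemma 4.8

Give each $h\in U\cup V\cup E$ two rows $i_h^1<i_h^2$ and two columns $j_h^1<j_h^2$ of its own. The nonzero entries of $M$ will be the four intersections of these rows and columns, for each $h$.

A nonzero term of $\operatorname{per}_\phi(M)$ then corresponds to a binary vector $\xi$. The value $\xi_h=0$ selects the entries $(i_h^1,j_h^1)$ and $(i_h^2,j_h^2)$, and $\xi_h=1$ selects the other two.

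Two selected entries $(i,j)$ and $(i',j')$ contribute $\frac12(1-\operatorname{sgn}(i-i')\operatorname{sgn}(j-j'))$ inversions. So the number of inversions is a multilinear polynomial of degree at most two in $\xi$. Taking differences in $\xi_h$ and $\xi_{h'}$ shows that the coefficient of $\xi_h\xi_{h'}$ is
$$-\tfrac12\,S_{\rm row}(h,h')\,S_{\rm col}(h,h'),\qquad S_{\rm row}(h,h')=\sum_{p,q\in\{1,2\}}(-1)^{p+q}\operatorname{sgn}(i_h^p-i_{h'}^q),$$
where $S_{\rm col}$ is defined in the same way from the columns.

If the row intervals of $h$ and $h'$ are disjoint or nested, then $S_{\rm row}(h,h')=0$. Otherwise they *cross*, and $S_{\rm row}(h,h')$ equals $-2$ if $h$ starts first and $+2$ if $h'$ starts first.

Order the rows as follows:

1. for each $u\in U$ in turn, the row $i_u^1$, then the rows $i_e^1$ of the edges at $u$, then $i_u^2$;
2. all rows $i_v^1$ with $v\in V$;
3. all rows $i_e^2$, in the reverse order of the rows $i_e^1$;
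4. all rows $i_v^2$ with $v\in V$.

Order the columns by the same rule, with $U$ and $V$ interchanged.

In the rows, no two edges cross, and a vertex $u\in U$ crosses only its incident edges. In the columns, a vertex $v\in V$ crosses only its incident edges. So the only pairs that can cross in both orders consist of an edge and one of its endpoints. Each such pair does cross in both, with the vertex starting first in one order and the edge starting first in the other. Its coefficient is $+2$. Therefore
$$\operatorname{inv}(\xi)=\gamma+\sum_h\gamma_h\xi_h+2\sum_{e=uv\in E}\xi_e(\xi_u+\xi_v).$$
The integers $\gamma$ and $\gamma_h$ are found by counting inversions at $\xi=0$ and at the unit vectors.

Let $z$ and $\lambda$ be powers of $\phi$. Set the entry $(i_h^1,j_h^2)$ to $\phi^{-\gamma_h}z^{\deg h}$ if $h$ is a vertex, and to $\phi^{-\gamma_h}\lambda$ if $h$ is an edge. Set the other nonzero entries to $1$. This matrix is admissible. Summing over the edge variables gives $\operatorname{per}_\phi(M)=\phi^\gamma P(z,\lambda)$, where
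$$P(z,\lambda)=\sum_{\xi\in\{0,1\}^{U\cup V}}\ \prod_{uv\in E}z^{\xi_u+\xi_v}\big(1+\lambda\phi^{2(\xi_u+\xi_v)}\big).$$
The degree of $P$ in each variable is at most $2|E|<r$. Its values at the $r^2$ pairs of powers of $\phi$ determine it by interpolation.

Now evaluate $P$ at $\lambda=-\phi^{-4}$ and $z=1+\phi^{-2}$. The factor of an edge is $0$ if $\xi_u+\xi_v=2$, and it is $1-\phi^{-4}$ in both other cases. Thus the value is $(1-\phi^{-4})^{|E|}$ times the number of independent sets of $G$.

By (3), $1-\phi^{-4}$ is a unit, so we obtain this number modulo $Q$. It is at most $2^N\le b^{r-1}<Q$, so we obtain it exactly. ∎

## Appendix F. Proof of the Main Results

### F.1 Proof of Theorem 4.1

For $D=D(\varepsilon)$ we have $2nLe^{-D/(2L)}\le\varepsilon$, so Lemma 4.3 gives $(1-\varepsilon)Z\le Z_D\le Z$. Also $D\ge\ln n$ and $\sqrt D=O(L+\sqrt{L\log(n/\varepsilon)})$, so Lemma 4.4 gives the operation count.

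Every value $F(T)$ is a sum of at most $n!$ powers of $\phi$ with exponents at most $n^2$. For rational $\phi$, all numbers therefore have polynomial bit length. ∎

### F.2 Proof of Theorem 4.5

Theorem 4.1 gives $Z\le2W_1$. For every $j\ge1$ it also gives
$$0\le W_j-W_{j-1}\le Z-W_{j-1}\le2^{1-j}Z\le2^{2-j}W_1.$$
So Step 2 uses a valid probability.

The sets $\Omega_j$ increase and eventually contain all completions. Each completion $\sigma$ thus lies in exactly one set $\Omega_j\setminus\Omega_{j-1}$. A single trial outputs it with probability
$$2^{-j}\cdot\frac{W_j-W_{j-1}}{2^{2-j}W_1}\cdot\frac{\phi^{\operatorname{inv}(\sigma)}}{W_j-W_{j-1}}=\frac{\phi^{\operatorname{inv}(\sigma)}}{4W_1}.$$
The output therefore follows the posterior, and a trial succeeds with probability $Z/(4W_1)\ge1/4$.

For an absolute constant $C$, a trial with index $j$ costs at most
$$n^w\exp\big(Cw(L+\sqrt{L\log n}+\sqrt{Lj})\big).$$
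We have $Cw\sqrt{Lj}\le j/2+C^2w^2L/2$, and $\sum_j2^{-j}e^{j/2}$ converges. Hence the expected cost of one trial satisfies the stated bound. By Wald's identity, the expected total cost is at most four times as large. ∎

### F.3 Proof of Theorem 4.6

Counting the independent sets of a bipartite graph is #P-complete [20]. Given such a graph, define $N$ as in Lemma 4.8, and let $r$ be the least prime exceeding $\max(N,b)$. Bertrand's postulate gives $r\le2\max(N,b)$. Lemmas 4.8 and 4.7 then compute the number of independent sets in polynomial time from $r^2(N+1)$ likelihoods of incomplete rankings. ∎

### F.4 Proof of Proposition 4.9

Computing the least Kendall $\tau$ distance $K$ between a total order and the completions of a partial order is NP-hard [21]. Take the total order as the centroid. Replace each of the $n$ items by a bucket of $h=n^2$ consecutively labelled copies.

Keeping the copies together and sorted gives a completion with $h^2K$ inversions. Conversely, take any completion and choose one copy of each item independently and uniformly. The chosen copies have at least $K$ inversions, and each pair from distinct buckets is chosen with probability $h^{-2}$. So every completion has at least $h^2K$ inversions. It follows that
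$$\phi^{h^2K}\le Z\le(nh)!\,\phi^{h^2K}.$$
Since $\ln\big(2^{nh}(nh)!\big)=o(h^2)$, an estimate of $Z$ within a factor $2^{nh}$ determines $K$ for all large $n$. The new instance has $nh$ items, which proves the claim. ∎
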